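# IDENTIFICATION OF SPARSE INITIAL SOURCES OF DIFFUSION-ADVECTION EQUATIONS BY A TWO-STAGE METHOD: THE SHARP PARAMETER RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-stage method for sparse initial source identification first solves a control problem with an $L^1$ penalty of weight $\beta$ and an $L^2$ penalty of weight $\tau$. It then places Dirac measures at the local maxima of the modulus of the solution and fits their intensities. We determine when this procedure finds the sources, provided that maxima in clusters of negligible mass are discarded. The coefficients are time-independent and smooth near the sources, and the noise is at most proportional to $\beta$. Let $n$ be the dimension and $\tau=\beta^\theta$ with $\theta>0$. We prove that the number of sources is recovered for small $\beta$, for every such equation, final time and finite signed source, if and only if $1<\theta<(n+6)/2$. For $\theta=(n+4)/2$ and $\beta$ equal to the noise level, the errors in the locations and intensities are linear in the noise. No minimal separation or non-degeneracy condition is required. In contrast, without the $L^2$ term, exact data from one point source can produce a measure spread over a sphere. For constant coefficients, sources of unit order with small separation $r$, and small noise $\delta$, the method succeeds up to final times of order $r^2\log(1/\delta)/d$, where $d$ is the diffusivity. In the worst case no method can exceed this order.

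**Key words:** *sparse source identification, diffusion-advection equation, elastic net, support recovery, maximal final time*

**Mathematics Subject Classification:** *35R30, 49N45, 65J20*

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain, let $T>0$, and let $u$ solve

$$
\begin{cases}
\partial_tu-\nabla\cdot(d\nabla u)+v\cdot\nabla u=0&\text{in }\Omega\times(0,T),\\
u=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=\mu&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Write $\mathcal L\mu=u(\cdot,T)$. The source and its observation $u_T$ satisfy

$$
\mu=\sum_{i=1}^l\alpha_i\delta_{x_i},\qquad \|u_T-\mathcal L\mu\|_{L^2(\Omega)}\le\delta. \tag{1.2}
$$

The task is to find the number $l$, the locations $x_i$ and the intensities $\alpha_i$ from $u_T$.

One line of work [3, 5, 6, 14] relaxes this task to convex problems such as

$$
\min_{u_0\in\mathcal M(\Omega)}\ \tfrac12\|\mathcal Lu_0-u_T\|_{L^2}^2+\beta\|u_0\|_{\mathcal M}. \tag{1.3}
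$$

If a dual certificate with quadratic decay exists, then for $\beta\asymp\delta$ most of the mass of the solution lies within $O(\sqrt\delta)$ of the sources [1, 4]. Such estimates control local averages of the solution but not its atoms. Duval and Peyré [10] obtain the correct number of atoms and an error $O(\delta)$ under the non-degenerate source condition; see [18] for several dimensions. This condition concerns one particular certificate, that of minimal norm, and it is delicate to verify even for two sources [12]. The location estimates of [14] likewise rest on a structural assumption on the adjoint state.

A second line of work avoids measures. Building on [17], Biccari, Song, Yuan and Zuazua [2] solve the elastic net [22] problem

$$
\min_{u_0\in L^2(\Omega)}\ J(u_0):=\tfrac12\|\mathcal Lu_0-u_T\|_{L^2}^2+\beta\|u_0\|_{L^1}+\tfrac\tau2\|u_0\|_{L^2}^2. \tag{1.4}
$$

They take the local maxima of the modulus of the solution as locations and compute intensities by least squares. Wang, Yan, Wu and Bai [20] give a fast solver for (1.4) that remains efficient for small $\tau$. In these papers the $L^2$ term serves well-posedness and conditioning, as in [9]. Their convergence theorems concern the solver, and the agreement of the maxima with the true sources is supported by experiments. How large $T$ may be is a question raised in [2]; see [16] for a stability analysis of the one-dimensional heat equation.

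We prove that the two-stage method identifies the source under the following assumption.

**Assumption (A).** The domain $\Omega$ is bounded and Lipschitz. The coefficients $d,v$ are bounded, measurable and independent of time, with $\inf d>0$. The points $x_1,\dots,x_l\in\Omega$, $l\ge1$, are distinct, the $\alpha_i$ are real and nonzero, and $d,v$ are $C^\infty$ near each $x_i$.

This includes the heterogeneous and coupled media of [20] when no source lies on an interface. We add one rule to the method: a maximum is discarded if the connected component of the nonzero set containing it has mass below $1/\log(1/\beta)$. For $\delta=O(\beta)$ and $\tau=\beta^\theta$, the results are as follows.

1. If $1<\theta<(n+6)/2$ and $\beta$ is small, exactly $l$ points are returned. For $\theta=(n+4)/2$ the error is $O(\beta)$, which is optimal when $\beta\asymp\delta$ (Theorem 5.1).
2. For every other $\theta>0$ there is an example in which the count is wrong, even with exact data. In one of these examples (1.3) fails as well (Section 6).
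3. For constant coefficients, small separation $r$, intensities of unit order and small noise, the method works up to times of order $r^2\log(1/\delta)/d$. This is the best worst-case order for any method (Theorem 5.3).

Thus a correctly scaled $L^2$ term makes the non-degenerate source condition unnecessary. The reason is that the solution of (1.4) is a truncation of a smooth function, multiplied by $\beta/\tau$. To carry the mass of a source within a small region, that function must rise a definite amount above the truncation level. A bound on its fourth derivatives then excludes a second peak. Lemma 3.1 makes this precise and is the main new tool.

Section 2 collects optimality conditions and dual certificates. Sections 3 and 4 analyze the two stages. Section 5 proves the convergence theorems, Section 6 gives three examples of sharpness, and Section 7 concludes.

## 2 Preliminaries

Assumption (A) is in force throughout. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Fix $r\in(0,1/4]$ such that the balls $B(x_i,2r)$ are disjoint, lie in $\Omega$, and carry smooth coefficients. Put

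$$
B_i=B(x_i,r),\qquad s_i=\operatorname{sign}\alpha_i,\qquad \varrho(x)=\min\{1,\ \min_i|x-x_i|/r\},
$$

$$
[\phi]_j=\sup_\Omega|\phi|+\sum_{k=1}^jr^k\sup_{\bigcup_iB_i}|D^k\phi|,
$$

where $|D^k\phi|$ is the norm of a multilinear form.

### 2.1 Adjoint operator and optimality conditions

Let $A\psi=-\nabla\cdot(d\nabla\psi+v\psi)$ with Dirichlet conditions. The operator $-A$ generates an analytic semigroup on $L^2(\Omega)$, and $\mathcal L^*=e^{-TA}$. We use the standard global $L^p$ and Hölder estimates and interior regularity for elliptic equations [13, Chapter 8], [19]. They show that for each $j$ there is $k$ such that $D(A^k)\subset C_0(\Omega)$ and the graph norm of $A^k$ dominates $[\cdot]_j$. Hence

$$
[\mathcal L^*p]_j\le C_j\|p\|\qquad\text{for all } j. \tag{2.1}
$$

For a measure $\nu$, the final state is defined by $\langle\mathcal L\nu,p\rangle=\int\mathcal L^*p\,d\nu$.

The operators of an analytic semigroup are injective. Applied to the dual semigroup, this shows that $\mathcal L^*$ has dense range in $L^2$. Since $\mathcal L^*$ commutes with the resolvent of $A$, its range is dense in every $D(A^k)$. Therefore

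$$
\text{each } g\in C_c^\infty\Big(\bigcup_iB(x_i,2r)\Big)\text{ is a limit in }[\cdot]_j\text{ of functions }\mathcal L^*q. \tag{2.2}
$$

Let $\beta,\tau>0$ and $\gamma=\tau/\beta$. Problem (1.4) has a unique solution $\bar u$. By [2, Section 2] and convexity, it is characterized by

$$
\bar u=\gamma^{-1}\operatorname{sign}(\eta)(|\eta|-1)_+,\qquad \eta=\mathcal L^*p,\qquad p=(u_T-\mathcal L\bar u)/\beta. \tag{2.3}
$$

In particular, $\bar u$ is continuous with compact support. A connected component $U$ of $\{\bar u\ne0\}$ is called a *cluster*, and $\int_U|\bar u|$ is its *mass*. Every cluster contains a local maximum of $|\bar u|$.

### 2.2 Dual certificates

Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$. Let $\mathcal G$ be the space of functions $\sum_i(\chi P_i)((x-x_i)/r)$, where the $P_i$ are polynomials of degree at most two. We call $N\ge4$ a *condition number* if:

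- **(C1)** $l$, $1/r$, $|\alpha_i|$ and $1/|\alpha_i|$ are at most $N$;
- **(C2)** $[\mathcal L^*p]_4\le N\|p\|$ for all $p$;
- **(C3)** for every $g\in\mathcal G$ there is $q$ with $\|q\|\le N[g]_2$ and $[\mathcal L^*q-g]_2\le[g]_2/100$.

Since $\mathcal G$ has finite dimension, (2.1) and (2.2) show that **a finite condition number always exists**. We write $a\lesssim b$ if $a\le N^Cb$ with $C$ depending only on $n$.

The next lemma is a form of approximate controllability with finitely many exact constraints; compare [11].

**Lemma 2.1.** *There is $q$ with $\|q\|\le4N$ such that $\zeta=\mathcal L^*q$ satisfies*

$$
\zeta(x_i)=s_i,\qquad |\zeta|\le1-\varrho^2/8\ \text{ in }\Omega,\qquad s_i\zeta\ge0\ \text{ in }B_i. \tag{2.4}
$$

*If $a$ is the constant $1$ or a coordinate of $x-x_i$, then every measure $\nu$ satisfies*

$$
\Big|\int_{B_i}a\,d\nu\Big|\le2N\|\mathcal L\nu\|+2\int\varrho^2\,d|\nu|. \tag{2.5}
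$$

*Proof.* Define
$$\Pi\phi=\sum_i\chi((x-x_i)/r)\big(\phi(x_i)+\nabla\phi(x_i)\cdot(x-x_i)\big).$$
Then $\Pi\phi\in\mathcal G$ and $[\Pi\phi]_2\le3[\phi]_2$. Given $g_0=g\in\mathcal G$, choose $q_k$ for $g_k$ by (C3), and set $e_k=g_k-\mathcal L^*q_k$ and $g_{k+1}=\Pi e_k$. Then $[g_k]_2\le(0.03)^k[g]_2$, and $q=\sum_kq_k$ satisfies
$$g-\mathcal L^*q=\sum_k(e_k-\Pi e_k).$$
This function and its gradient vanish at every $x_i$, and its norm $[\cdot]_2$ is at most $[g]_2/20$. By Taylor's formula,

$$
\|q\|\le2N[g]_2,\qquad |g-\mathcal L^*q|\le[g]_2\,\varrho^2/20.
$$

For $P_i(y)=s_i(1-|y|^2/4)$ we have $[g]_2=2$, $|g|\le1-\varrho^2/4$, and $s_ig\ge3/4$ in $B_i$. This gives (2.4).

For $g=a\chi((x-x_i)/r)$ we have $[g]_2\le1$ and $|g-a1_{B_i}|\le\varrho^2$. Thus $|\mathcal L^*q-a1_{B_i}|\le2\varrho^2$, and integration against $\nu$ gives (2.5). □

## 3 Analysis of the first stage

### 3.1 A one-peak lemma

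The following lemma assumes nothing about the Hessian of $f$.

**Lemma 3.1.** *There are $c_0,C_0>0$, depending only on $n$, with the following property. Let $f\in C^4(B)$, $B=B(0,r)$, and $\sigma>0$ satisfy*

$$
|D^4f|\le L,\qquad m:=\int_Bf_+>0,\qquad\int_B|x|^2f_+\le m\sigma^2,\qquad
\varepsilon:=\frac{L\sigma^{n+4}}m+\frac{\sigma^2}{r^2}\le c_0.
$$

*Then $\{f>0\}$ has a component $U\Subset B$ containing exactly one critical point $z$ of $f$. This point maximizes $f$ on $U$, and*

$$
\int_{B\setminus U}f_+\le C_0\varepsilon m,\qquad
\Big|z-\frac1m\int_Bxf_+\Big|\le C_0\sigma\sqrt\varepsilon .
$$

*Proof.* Replacing $f$ by $\sigma^nf(\sigma\,\cdot)/m$, we may assume that $m=\sigma=1$, $|D^4f|\le\varepsilon$ and $r\ge R:=\varepsilon^{-1/2}$. In particular,

$$
\int_{|x|\ge t}f_+\le t^{-2}. \tag{3.1}
$$

All constants below depend only on $n$, and $c_0$ is decreased as needed.

*Step 1: a pointwise bound away from the origin.* Let $R_0^2=37+2^{n+5}$. We claim that

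$$
f(a)\le\varepsilon|a|^4\qquad\text{for } R_0\le|a|\le R/2. \tag{3.2}
$$

For $|b|\le|a|/6$, the five points
$$\tfrac{3b-a}2,\quad b,\quad\tfrac{a+b}2,\quad a,\quad\tfrac{3a-b}2$$
are equally spaced on a segment in $B(0,R)$. The corresponding fourth difference of $f$ has modulus at most $\varepsilon|a|^4$. If (3.2) fails at $a$, it follows that

$$
4f_+(b)\le f_+\big(\tfrac{3b-a}2\big)+6f_+\big(\tfrac{a+b}2\big)+f_+\big(\tfrac{3a-b}2\big).
$$

The three points on the right have norm at least $|a|/4$. Integrating over $b$ and using (3.1), we get
$$4(1-36|a|^{-2})\le8\cdot2^n\cdot16|a|^{-2}.$$
This contradicts $|a|\ge R_0$.

*Step 2: the quadratic term dominates.* Let $h=f(z)$ be the maximum of $f$ on $\overline{B(0,R_0)}$. By (3.1), $h\ge c>0$. By (3.2), $z$ is an interior point, so

$$
f(z+y)=h-Q(y)+P(y)+e(y),\qquad |e(y)|+|y\cdot\nabla e(y)|\le\varepsilon|y|^4,
$$

with a quadratic form $Q$ and a cubic form $P$. For $2R_0\le|y|\le R/4$ we have $R_0\le|z\pm y|\le\frac32|y|$. Applying (3.2) at both points gives

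$$
h+|P(y)|\le Q(y)+7\varepsilon|y|^4. \tag{3.3}
$$

On $|y|=2R_0$ this yields $Q(y)\ge h/2$. By homogeneity,

$$
Q(y)\ge h|y|^2/(8R_0^2)\ge c|y|^2\qquad\text{for all }y. \tag{3.4}
$$

On $|y|=R/4$, (3.3) and (3.4) yield $|P|\le CQ$. Hence $|P(y)|\le C\sqrt\varepsilon\,|y|Q(y)$ for all $y$. By (3.4), the remainder obeys the same bound for $|y|\le R/4$. In that ball, therefore,

$$
|f(z+y)-h+Q(y)|+|y\cdot\nabla f(z+y)+2Q(y)|\le C_1\sqrt\varepsilon\,|y|\,Q(y), \tag{3.5}
$$

where we may take $C_1\ge2$.

*Step 3: the component.* Put $R_1=R/(2C_1)$, which exceeds $4R_0$ for small $c_0$. By (3.5), for $0<|y|\le R_1$,

$$
h-\tfrac32Q(y)\le f(z+y)\le h-\tfrac12Q(y),\qquad y\cdot\nabla f(z+y)<0.
$$

Thus $U=\{f>0\}\cap B(z,R_1)$ is star-shaped about $z$, and $z$ is its only critical point. Moreover $U\subset z+\mathcal E$, where $\mathcal E=\{Q<2h\}\subset B(0,4R_0)$. So $U$ is a full component of $\{f>0\}$, and $U\Subset B$. The rest of $\{f>0\}$ lies in $|x|\ge R_1/2$. The second moment bound then gives

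$$
\int_{B\setminus U}f_+\le C\varepsilon,\qquad\int_{B\setminus U}|x-z|f_+\le C\sqrt\varepsilon .
$$

*Step 4: the barycenter.* Since $f\ge h/2$ on $z+6^{-1/2}\mathcal E$, we have $h|\mathcal E|\le C$. The function $(h-Q)_+$ is even, so (3.5) gives

$$
\Big|\int_U(x-z)f\Big|=\Big|\int_{\mathcal E}y\,\big(f_+(z+y)-(h-Q(y))_+\big)\,dy\Big|\le C\sqrt\varepsilon\,h|\mathcal E|\le C\sqrt\varepsilon .
$$

Together with Step 3, this proves the lemma. □

### 3.2 Structure of the optimal control

We first carry over to (1.4) the usual certificate estimates for (1.3) [1, 3, 4].

**Lemma 3.2.** *Let $\delta\le N\beta$, and let $E\ge\beta$ satisfy $J(\bar u)\le\beta(\|\mu\|_{\mathcal M}+E)$. Then, for every $i$,*

$$
\beta\|p\|^2+\gamma\|\bar u\|^2+\int_\Omega\varrho^2|\bar u|+\int_{B_i}(s_i\bar u)_-\lesssim E, \tag{3.6}
$$

$$
\Big|\int_{B_i}\bar u-\alpha_i\Big|+\Big|\int_{B_i}(x-x_i)\bar u\Big|\lesssim E. \tag{3.7}
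$$

*Proof.* Put $w=u_T-\mathcal L\mu$, so that $\mathcal L\bar u=\mathcal L\mu+w-\beta p$. For any $\zeta=\mathcal L^*q$ with $\zeta(x_i)=s_i$, expansion gives

$$
\frac{J(\bar u)}\beta=\|\mu\|_{\mathcal M}+\langle q,w\rangle-\frac\beta2\|q\|^2+\frac\beta2\|p-q\|^2+\int(|\bar u|-\zeta\bar u)+\frac\gamma2\|\bar u\|^2. \tag{3.8}
$$

Take $q$ from Lemma 2.1. The last three terms are nonnegative and their sum is $\lesssim E$, so (2.4) gives (3.6). It follows that
$$\|\mathcal L(\bar u-\mu)\|\le\delta+\beta\|p\|\lesssim\sqrt{\beta E}\le E.$$
Now (2.5) with $\nu=\bar u-\mu$ gives (3.7). □

**Theorem 3.3.** *In addition to the hypotheses of Lemma 3.2, let $|D^4\eta|\le L$ on $\bigcup_iB_i$, and put*

$$
\varepsilon=E+LE^{(n+4)/2}/\gamma. \tag{3.9}
$$

*There is $C=C(n)$ such that the following holds if $\varepsilon\le N^{-C}$. Each $B_i$ contains a cluster $U_i$ in which $|\bar u|$ has exactly one local maximum $z_i$, and*

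$$
\Big|\int_{U_i}\bar u-\alpha_i\Big|+\int_{\Omega\setminus\bigcup_jU_j}|\bar u|\lesssim\varepsilon,\qquad |z_i-x_i|\lesssim\sqrt{E\varepsilon}.
$$

*Proof.* On $B(0,r)$ let $f(x)=(s_i\eta(x_i+x)-1)/\gamma$. By (2.3), $f_+(x)=(s_i\bar u)_+(x_i+x)$. Lemma 3.2 shows that $m=\int f_+$ satisfies

$$
\big|m-|\alpha_i|\big|+\Big|\int xf_+\Big|+\int|x|^2f_+\lesssim E.
$$

In particular, $1/(2N)\le m\le2N$. Apply Lemma 3.1 with derivative bound $L/\gamma$ and $\sigma^2=N^{C'}E$, for a suitable $C'(n)$. Its small parameter is $\lesssim\varepsilon$, hence at most $c_0$ when $C$ is large.

After translation by $x_i$, the resulting component is relatively compact in $B_i$, so it is a cluster. The location estimate follows from the barycenter estimate and $E\le\sqrt{E\varepsilon}$. The mass of sign $s_i$ in $B_i\setminus U_i$ is bounded by Lemma 3.1. The mass of the opposite sign, and the mass outside the balls, are bounded by (3.6). □

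## 4 Analysis of the second stage

We now state the method. Apart from the threshold in Step 2.1, it is the method of [2, 20] before discretization.

**Algorithm 1** (two-stage method, $0<\beta<1$).

- **Stage 1.** Compute the solution $\bar u$ of (1.4).
- **Stage 2.**
  - *Step 2.1.* Collect all local maxima $z_j$ of $|\bar u|$ that lie in clusters of mass at least $\omega:=1/\log(1/\beta)$.
  - *Step 2.2.* Choose the $\hat\alpha_j$ to minimize $\|\sum_j\hat\alpha_j\mathcal L\delta_{z_j}-u_T\|$.

The algorithm uses no knowledge of $l$, $r$ or the $\alpha_i$. We say that it *succeeds* if Step 2.1 returns exactly $l$ points. In that case, after ordering the points suitably, we put
$$\mathrm{Err}=\max_i\big(|z_i-x_i|+|\hat\alpha_i-\alpha_i|\big).$$

**Theorem 4.1.** *Assume the hypotheses of Lemma 3.2, and define $\varepsilon$ by (3.9). There is $C=C(n)$ such that, if*
$$N^C\varepsilon\le\omega\le\tfrac12\min_i|\alpha_i|,$$
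*then Algorithm 1 succeeds and $\mathrm{Err}\lesssim\sqrt{E\varepsilon}$.*

*Proof.* For large $C$, Theorem 3.3 applies. The $U_i$ have mass greater than $\omega$, and every other cluster has mass less than $\omega$. So Step 2.1 returns $z_1,\dots,z_l$. Moreover $e:=\max_i|z_i-x_i|\lesssim\sqrt{E\varepsilon}$, and $e\le N^{-2}$.

Apply (2.5) with $a=1$ to $\nu=\sum_jc_j\delta_{z_j}$. Since $2l(e/r)^2\le1/2$, the last term can be absorbed, and

$$
\max_j|c_j|\le4N\Big\|\sum_jc_j\mathcal L\delta_{z_j}\Big\|.
$$

Hence $\hat\alpha$ is unique. For $c=\hat\alpha-\alpha$, the vector on the right is an orthogonal projection of $u_T-\sum_j\alpha_j\mathcal L\delta_{z_j}$. By (C1) and (C2), its norm is $\lesssim\delta+e\lesssim\sqrt{E\varepsilon}$. □

## 5 Convergence analysis

### 5.1 Identification and convergence rate

**Theorem 5.1.** *Assume (A). Let $T>0$, $K\ge0$ and $1<\theta<(n+6)/2$, and put $\tau=\beta^\theta$. For all sufficiently small $\beta$ and all $u_T$ with $\|u_T-\mathcal L\mu\|\le K\beta$, Algorithm 1 succeeds. Moreover:*

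*(a) If $\theta\ge(n+4)/2$, then $\mathrm{Err}\le C\beta^{(n+8-2\theta)/4}$.*

*(b) If $\theta<(n+4)/2$, then $\mathrm{Err}\le C_\kappa\beta^\kappa$ as $\beta\to0$, for every $\kappa<2(\theta-1)/(n+2)$.*

*The constants do not depend on $\beta$ or $u_T$. In particular, for small $\delta>0$,*

$$
\beta=\delta,\quad\tau=\delta^{(n+4)/2}\qquad\text{give}\qquad\mathrm{Err}\le C\delta .
$$

*Proof.* Take a condition number $N\ge K$. Let $\phi\in C_c^\infty(B(0,1))$ be an even probability density, and write $\phi_\rho=\rho^{-n}\phi(\cdot/\rho)$.

(a) Here $\gamma\le\beta^{(n+2)/2}$. For $\sqrt\beta\le r$, let $\tilde u=\mu*\phi_{\sqrt\beta}$. By (C1), (C2) and Taylor's formula,

$$
\|\mathcal L(\tilde u-\mu)\|\lesssim\beta,\qquad\|\tilde u\|_{L^1}=\|\mu\|_{\mathcal M},\qquad\gamma\|\tilde u\|^2\lesssim\gamma\beta^{-n/2}\le\beta.
$$

Since $J(\bar u)\le J(\tilde u)$, Lemma 3.2 applies with some $E\lesssim\beta$. Then $\|p\|\lesssim1$, so (C2) allows $L\lesssim1$. Thus $\varepsilon\lesssim\beta^{(n+6)/2}/\tau$. By Theorem 4.1 there is $C=C(n)$ such that

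$$
N^C\frac{\beta^{(n+6)/2}}\tau\le\omega\le\frac12\min_i|\alpha_i|
\quad\Longrightarrow\quad
\text{success, and }\ \mathrm{Err}\le N^C\Big(\frac{\beta^{(n+8)/2}}\tau\Big)^{1/2}. \tag{5.1}
$$

The hypothesis of (5.1) implies $\sqrt\beta\le r$ when $C$ is large, and it holds for small $\beta$.

(b) Constants may now depend on all fixed data. Put $\rho=\gamma^{1/(n+2)}\ge\sqrt\beta$. Fix a small $t>0$ with $h:=\beta^t\ge\rho$, and an integer $j\ge1/t$. Choose $\psi\in C_c^\infty(B(0,1))$ with integral one and vanishing moments of orders $1,\dots,j-1$. Set

$$
\tilde u=\mu*(\phi_\rho+\psi_h-\phi_\rho*\psi_h),\qquad\text{so that}\qquad\tilde u-\mu=\mu*(\delta_0-\phi_\rho)*(\psi_h-\delta_0).
$$

By (2.1) and Taylor's formula, $\|\mathcal L(\tilde u-\mu)\|\le Ch^j\le C\beta$. Since $\phi$ is even, $\|\psi_h-\phi_\rho*\psi_h\|_{L^1}\le C\rho^2/h^2$. Also $\gamma\|\tilde u\|^2\le C\rho^2$. Hence Lemma 3.2 applies with $E=C\rho^2\beta^{-2t}$.

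By (3.6) and (2.1), $\|\eta\|_{H^k(B_i)}\le C_k\beta^{-1/2}$ for every $k$. On the other hand, $|\eta|\le1+\gamma|\bar u|$ and (3.6) give $\|\eta\|\le C$. Interpolating with $k$ large and using the Sobolev embedding, we may take $L=C\beta^{-t}$. Therefore

$$
E\le\varepsilon\le C\rho^2\beta^{-(n+5)t}=C\beta^{\,2(\theta-1)/(n+2)-(n+5)t}.
$$

Since $t$ can be arbitrarily small, Theorem 4.1 completes the proof. □

**Remark 5.2.** No method has worst-case error $o(\delta)$ near $\mu$, because $\mu$ and $(1+\delta/\|\mathcal L\mu\|)\mu$ admit the same observation.

Stage 1 also need not be solved exactly. Given any $p$, define $u_p$ by the first two formulas in (2.3). Then $u_p$ solves (1.4) for the data $\mathcal Lu_p+\beta p$. Theorem 5.1 therefore applies to these data, with $K+1$ in place of $K$, as soon as $\|\mathcal Lu_p+\beta p-u_T\|\le\beta$.

### 5.2 Maximal final time

Let $\mathcal S_r$ be the set of sources, with any number of points, such that $1\le|\alpha_i|\le2$ and the balls $B(x_i,2r)$ are disjoint and contained in $\Omega$.

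**Theorem 5.3.** *Let $d$ and $v$ be constant. There are $c,C_1,C_2>0$ depending only on $n$, and $r_0>0$ depending only on $\Omega$ and $|v|/d$, such that the following holds for $r\le r_0$, $0<\delta\le r^{C_2}$ and $T\ge r^2/d$.*

*(a) If $T\le c\,r^2\log(1/\delta)/d$, then Algorithm 1 with $\beta=\delta$ and $\tau=\delta^{(n+4)/2}$ succeeds for every $\mu\in\mathcal S_r$ and every observation (1.2). Moreover,*
$$\mathrm{Err}\le r^{-C_1}e^{C_1dT/r^2}\delta\le\sqrt\delta .$$

*(b) If $T\ge C_2\,r^2\log(1/\delta)/d$, there are positive $\mu,\mu'\in\mathcal S_r$ with different numbers of points and $\|\mathcal L\mu-\mathcal L\mu'\|\le\delta$. Hence no method finds the number of sources throughout $\mathcal S_r$.*

*Proof.* Let $A_0=-\Delta$ with Dirichlet conditions. Fix $x_0\in\Omega$ and put $W(x)=e^{v\cdot(x-x_0)/(2d)}$. Direct computation gives

$$
\mathcal L^*=e^{-|v|^2T/(4d)}\,W^{-1}e^{-dTA_0}W. \tag{5.2}
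$$

Take $r_0\le1/4$ so small that, for $r\le r_0$, we have $\operatorname{diam}\Omega\le1/r$, $r|v|\le d$, and

$$
W(y)\le(1+|x-y|/r)\,W(x)\qquad(x,y\in\Omega). \tag{5.3}
$$

In particular $W^{\pm1}\le2r^{-2}$. From now on, constants depend only on $n$.

Comparison with the free heat kernel gives $\|e^{-tA_0}\|_{L^2\to L^\infty}\le t^{-n/4}$. For a suitable $k=k(n)$ we deduce

$$
[\phi]_4\le Cr^{-n/2}\|(1+r^2A_0)^k\phi\|. \tag{5.4}
$$

Indeed, the supremum of $|\phi|$ is bounded by writing $(1+r^2A_0)^{-k}$ as a Laplace integral of the semigroup. The derivatives are bounded by interior elliptic estimates on $B(x_i,2r)$, after rescaling.

(a) We show that $N=r^{-C}e^{CdT/r^2}$ is a condition number. Condition (C1) follows by counting disjoint balls. Condition (C2) follows from (5.2), (5.4) and $dT\ge r^2$.

For (C3) we use the finite propagation speed method of [7]. Fix an even $F\in C_c^\infty(-1,1)$ with $F(0)=1$ and $|F|\le1$. Write $F(\xi)=\int\hat F(t)\cos(t\xi)\,dt$, where $\hat F$ is a Schwartz function. For $g\in\mathcal G$ with $[g]_2=1$ and for $0<\epsilon\le1$, set

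$$
q=e^{|v|^2T/(4d)}\,W^{-1}e^{dTA_0}F(\epsilon r\sqrt{A_0})\,Wg.
$$

By the spectral theorem, $\|q\|\le r^{-C}\exp\big((1+\epsilon^{-2})dT/r^2\big)$.

Write $Wg=\sum_iW(x_i)\phi_i$, where $\phi_i\in C_c^\infty(B(x_i,2r))$ and $\|(r^2A_0)^j\phi_i\|\le C_jr^{n/2}$. Then

$$
\mathcal L^*q-g=\int\hat F(t)\sum_i\frac{W(x_i)}W\,w_i(t)\,dt,\qquad w_i(t)=\big(\cos(t\epsilon r\sqrt{A_0})-1\big)\phi_i.
$$

By (5.4) and $|\cos s-1|\le s^2$, we have $[w_i(t)]_2\le C\epsilon^2t^2$. By finite propagation speed, $w_i(t)$ is supported in $\overline{B(x_i,(2+|t|)r)}$. On that support, (5.3) bounds $W(x_i)/W$ and its scaled derivatives by $3+|t|$. Any point lies in at most $C(1+|t|)^n$ of these balls. Consequently,

$$
[\mathcal L^*q-g]_2\le C\epsilon^2\int|\hat F(t)|(1+|t|)^{n+3}\,dt\le\frac1{100}
$$

for a suitable $\epsilon=\epsilon(n)$. This proves (C3).

Choose $C_1\ge1$ so that the factor $N^C$ in (5.1) is at most $r^{-C_1}e^{C_1dT/r^2}$. For $c=1/(4C_1)$ and $C_2\ge4C_1$, this is at most $\delta^{-1/2}$. Since $\sqrt\delta\le1/\log(1/\delta)\le1/2$, (5.1) gives (a).

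(b) For small $r_0$, the domain contains $M\ge\max\{2,c'|\Omega|r^{-n}\}$ disjoint balls $B(y_j,2r)$. By linear algebra there is $\nu=\sum_jc_j\delta_{y_j}\ne0$ such that $W^{-1}\nu$ annihilates the first $M-1$ eigenfunctions of $A_0$. After relabeling and scaling, $c_1=-1$ and $|c_j|\le1$ for all $j$.

The Li–Yau inequality [15] gives $\lambda_M(A_0)\ge c_n(M/|\Omega|)^{2/n}\ge c''r^{-2}$. By (5.2),

$$
\|\mathcal L\nu\|\le2r^{-2}e^{-dT\lambda_M/2}\,\|e^{-dTA_0/2}(W^{-1}\nu)\|\le r^{-C}e^{-c''dT/(2r^2)}.
$$

This is at most $\delta$ when $C_2$ is large. Now take

$$
\mu=\delta_{y_1}+\sum_{j\ge2}\frac{3-c_j}2\,\delta_{y_j},\qquad\mu'=\mu+\nu=\sum_{j\ge2}\frac{3+c_j}2\,\delta_{y_j}.
$$

Both belong to $\mathcal S_r$, and they have $M$ and $M-1$ points. □

## 6 Examples of sharpness

### 6.1 Example 1: the $L^2$ weight is too small

For $n=1$, radial means even and a sphere consists of two points.

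**Theorem 6.1.** *Let $\Omega=B(0,1)\subset\mathbb R^n$ and $d=1$. There are a smooth field $v$ and constants $T,b,c>0$ such that the following holds for $u_T=\mathcal L\delta_0$ and all small $\beta$.*

*(a) The solution of (1.3) is a nonzero uniform measure on a sphere of radius $(1+o(1))\sqrt{b\beta}$.*

*(b) If $0<\tau\le c\beta^{(n+6)/2}$, then Step 2.1 returns a sphere of radius at least $\frac12\sqrt{b\beta}$.*

*Proof. Step 1: the equation.* For $|a|\le1/4$ put

$$
\Psi(s)=1+as-(1+a)s^2,\qquad G(s)=\int_0^1\Psi(st^2)t^{n-1}\,dt,\qquad\lambda=-\frac{2\Psi'(1)}{G(1)},
$$

$$
v(x)=-x\,\frac{2\Psi'+\lambda G}{\Psi}(|x|^2),\qquad\psi(x)=\Psi(|x|^2).
$$

The only zero of $\Psi$ in $[0,1]$ is the simple zero at $1$, and the numerator vanishes there. So $v$ is smooth in $(a,x)$ up to the boundary. Since $\nabla\psi+v\psi=-\lambda xG(|x|^2)$ and $\nabla\cdot(xG(|x|^2))=\psi$, we have $A\psi=\lambda\psi$.

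The field $v$ is a gradient $\nabla V$, so $A$ is self-adjoint in $L^2(e^Vdx)$. As $\psi>0$, the eigenvalue $\lambda$ is the lowest one and is simple. By continuity, the spectral gap is bounded below uniformly in $a$. Hence, as $T\to\infty$, the operator $e^{\lambda T}\mathcal L^*:L^2\to C^4(\overline\Omega)$ converges in norm to the spectral projection onto $\psi$. With $e_0=\mathcal L\delta_0$, and since $\psi(0)=1$, this gives

$$
\mathcal L^*e_0/\|e_0\|^2\to\psi\quad\text{in }C^4(\overline\Omega),\text{ uniformly in }a. \tag{6.1}
$$

*Step 2: a flat certificate.* For radial $p$ write $\mathcal L^*p=H_p(|x|^2)$. The $C^2[0,1]$ norm of the profile of a radial function is bounded by a multiple of its $C^4$ norm [21]. Define $e_1$ by $\langle p,e_1\rangle=\frac1{2n}\Delta\mathcal L^*p(0)$. Then
$$H_p(0)=\langle p,e_0\rangle,\qquad H_p'(0)=\langle p,e_1\rangle.$$
The functions $e_0,e_1$ are radial and depend continuously on $a$. They are linearly independent by (2.2). Testing with radial $p$ shows that every radial measure $\nu$ satisfies

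$$
\Big\|\mathcal L\nu-e_0\int d\nu-e_1\int|x|^2d\nu\Big\|\le C\int|x|^4\,d|\nu|. \tag{6.2}
$$

By (6.1), fix $T$ so that $H_{e_0}/\|e_0\|^2$ is within $1/8$ of $\Psi$ in $C^2[0,1]$ for all $a$. Then $\langle e_0,e_1\rangle$ is negative at $a=-1/4$ and positive at $a=1/4$. It therefore takes arbitrarily small positive values. Let $e_1^\perp$ be the component of $e_1$ orthogonal to $e_0$, and put

$$
q=\frac{e_0}{\|e_0\|^2}-b\,e_1^\perp,\qquad b=\frac{\langle e_0,e_1\rangle}{\|e_0\|^2\|e_1^\perp\|^2}.
$$

The denominators are bounded below uniformly in $a$, and $\Psi''\le-3/2$. We can thus fix $a$ so that $b>0$ and $H_q''\le-1$. By construction $H_q(0)=1$ and $H_q'(0)=H_q(1)=0$. Hence

$$
0\le\zeta:=\mathcal L^*q\le1-|x|^4/2,\qquad\zeta=1+O(|x|^4),\qquad q=\|q\|^2e_0-be_1. \tag{6.3}
$$

The coefficient of $e_0$ is found by pairing with $q$.

*Step 3: the minimizer.* Let $0\le\tau\le\beta^{(n+6)/2}$, where $\tau=0$ stands for (1.3). That problem has a solution by weak-$*$ compactness. The solution is unique, because the range of $\mathcal L^*$ is dense in $C_0(\Omega)$ for smooth coefficients. In every case uniqueness makes $\bar u$ and $p$ radial.

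Choose a smooth, compactly supported, radial probability density $\phi$ with $\int|x|^2\phi=b$. Set $\tilde u=(1-\beta\|q\|^2)\phi_{\sqrt\beta}$. By (6.2) and (6.3), $\mathcal L\tilde u=e_0-\beta q+O(\beta^2)$. Thus
$$J(\tilde u)/\beta=1-\tfrac\beta2\|q\|^2+O(\beta^2).$$
Identity (3.8), which also holds for (1.3), now gives

$$
\|p-q\|\le C\sqrt\beta,\qquad\int|x|^4|\bar u|\le C\beta^2.
$$

For small $\beta$, the profile $H=H_p$ therefore satisfies $H''\le-1/2$, $H(0)>0$ and $H(1)=0$. So $H\ge0$, and the optimality conditions give $\bar u\ge0$. Comparing (6.2) with $\mathcal L\bar u=e_0-\beta q+O(\beta^{3/2})$, we find

$$
m:=\int\bar u=1+O(\beta),\qquad\bar s:=\frac1m\int|x|^2\bar u=b\beta+O(\beta^{3/2}).
$$

If $\tau=0$, the optimality conditions say that $H\le1$ and that $\bar u$ is carried by $\{H(|x|^2)=1\}$. By strict concavity, $H=1$ at only one point, which must be $\bar s$. This proves (a).

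If $\tau>0$, the set $\{H>1\}$ is an interval containing $\bar s$. Suppose that $H(\bar s/2)\ge1$. Then
$$H(s)-1\ge\tfrac14(s-\bar s/2)(\bar s-s)\quad\text{on }[\bar s/2,\bar s],$$
and (2.3) gives $\gamma m\ge c'\beta^{(n+4)/2}$. This is impossible when $c$ is small. So $H$ attains its unique maximum at some $s_*>\bar s/2$, and the maxima of $\bar u$ form the sphere $|x|^2=s_*$. There is one cluster of mass $m$ if $n\ge2$, and there are two of mass $m/2$ if $n=1$. This proves (b). □

### 6.2 Example 2: loss of the linear rate

The exponent in Theorem 5.1(a) cannot be raised in any estimate that is locally uniform in the source.

**Theorem 6.2.** *Take the equation of Theorem 6.1, and let $\tau=\beta^\theta$ with $(n+4)/2<\theta<(n+6)/2$. There are $K,c>0$, sources $m_\beta\delta_{x_\beta}$ with $(m_\beta,x_\beta)\to(1,0)$, and observations with noise at most $K\beta$, such that for small $\beta$ Step 2.1 returns a point at distance at least $c\beta^{(n+8-2\theta)/4}$ from $x_\beta$.*

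*Proof.* Write $x^{(1)}$ for the first coordinate. By (2.2), the Taylor polynomials of degree three at $0$ of functions $\mathcal L^*q$ are dense among all such polynomials, and hence exhaust them. Choose $q_0,q_1,q_2$ whose images equal $1$, $|x|^2$ and $(x^{(1)})^3$, respectively, up to $O(|x|^4)$.

Define $t>0$ by $t^2\beta^{(n+2)/2}\int(1-|y|^2)_+dy=\gamma$. Then $t\to0$ and $\epsilon:=\sqrt\beta/t\to0$. With $q$ from (6.3), put

$$
p=q+t^2\beta q_0-t^2q_1+\tfrac t2q_2,\qquad\eta=\mathcal L^*p,\qquad\bar u=(\eta-1)_+/\gamma .
$$

For small $\beta$ we have $\eta>-1$ and

$$
\eta-1\le t^2(\beta-|x|^2)+\tfrac t2|x|^3-\tfrac14|x|^4\le t^2\big(\beta-\tfrac34|x|^2\big).
$$

So $\bar u$ is supported in $|x|\le2\sqrt\beta$. In that ball,

$$
\eta(\sqrt\beta y)-1=t^2\beta\big(1-|y|^2+\tfrac\epsilon2(y^{(1)})^3+O(\epsilon^2)\big).
$$

The mass $m_\beta$ of $\bar u$ therefore tends to $1$. Its barycenter $x_\beta$ satisfies $x_\beta^{(1)}=(c'+o(1))\epsilon\sqrt\beta$, where $c'>0$ because $\int_{|y|<1}(y^{(1)})^4dy>0$.

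By (2.3), $\bar u$ solves (1.4) for $u_T=\mathcal L\bar u+\beta p$. Taylor expansion at $x_\beta$ gives $\|u_T-m_\beta\mathcal L\delta_{x_\beta}\|\le K\beta$. Since $\nabla\eta(0)=0$ and $D^2\eta(0)=-2t^2I$, the origin is a local maximum. Its cluster contains $B(0,\sqrt\beta/2)$ and has mass bounded below, so the origin is returned. Finally, $\epsilon\sqrt\beta\asymp\beta^{(n+8-2\theta)/4}$. □

### 6.3 Example 3: the $L^2$ weight is too large

**Theorem 6.3.** *Let $\Omega=(-\pi/2,\pi/2)^n$, $d=1$, $v=0$, $T=1/2$ and $u_T=\mathcal L\delta_0$. If $\tau=\beta^\theta$ with $0<\theta\le1$, then Step 2.1 returns at least two points for all small $\beta$.*

*Proof.* Here $\gamma\ge1$. Put $\Lambda^2=\log(1/\tau)$ and $S=\mathcal L^*\mathcal L(\mathcal L^*\mathcal L+\tau)^{-1}$. The optimality condition is $\mathcal L^*\mathcal L(\bar u-\delta_0)+\tau\bar u+\beta\xi=0$ with $|\xi|\le1$. Equivalently,

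$$
\bar u=S\delta_0-\gamma^{-1}(\xi-S\xi).
$$

On the Dirichlet eigenfunction of index $k\in\mathbb N^n$, the operator $S$ acts as $b_k=(1+e^{|k|^2-\Lambda^2})^{-1}$. The normalized eigenfunctions are uniformly bounded, so
$$\|S\xi\|_{L^\infty}\le C\Big(\sum_kb_k^2\Big)^{1/2}\le C\Lambda^{n/2}.$$
Also $S\delta_0(x)=(2/\pi)^n\sum b_k\prod_j\cos(k_jx^{(j)})$, summed over those $k$ whose entries are all odd. Convergence of Riemann sums gives

$$
\Lambda^{-n}\bar u(y/\Lambda)\to(2\pi)^{-n}\int_{|z|<1}\cos(y\cdot z)\,dz
$$

locally uniformly in $y$. The limit is a multiple of $|y|^{-n/2}$ times the Bessel function of order $n/2$ at $|y|$, so it takes both signs. Hence $\bar u$ has a positive cluster and a negative cluster with masses bounded away from zero. Each contributes a point. □

**Corollary 6.4.** *Fix $n\ge1$, $K\ge0$ and $\theta>0$, and let $\tau=\beta^\theta$. The following are equivalent.*

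*(i) For every equation and source satisfying (A) and every $T>0$, Algorithm 1 succeeds for all small $\beta$ and all noise of norm at most $K\beta$.*

*(ii) $1<\theta<(n+6)/2$.*

*Proof.* By Theorems 5.1 and 6.3, it remains to exclude $\theta\ge(n+6)/2$. The minimizer for data $\alpha\mathcal L\delta_0$ and parameters $(\beta,\tau)$ is $\alpha$ times the minimizer for data $\mathcal L\delta_0$ and parameters $(\beta/\alpha,\tau)$. For a fixed small $\alpha>0$ we have $\beta^\theta\le c(\beta/\alpha)^{(n+6)/2}$. Theorem 6.1(b) then gives a sphere of maxima, lying in clusters whose mass is bounded below. □

## 7 Conclusion

Under Assumption (A), and with a threshold on cluster mass, the two-stage method recovers the number of sources in every case exactly when $1<\theta<(n+6)/2$. The choice $\beta=\delta$, $\tau=\delta^{(n+4)/2}$, which is $\tau=\beta^3$ in the plane, gives the optimal linear error. For constant coefficients and small separation, it also reaches the best worst-case order of the final time. The $L^2$ term therefore improves identification as well as conditioning, since it prevents a splitting of sources that can occur in (1.3).

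The analysis concerns the undiscretized problem with small noise, and it excludes sources lying on material interfaces. We do not claim that the rate in Theorem 5.1(b) is sharp. The fixed parameters of the experiments in [20] have $\tau>\beta$, so the results supply a new parameter rule and do not explain those particular computations.

## References

[1] J.-M. Azaïs, Y. de Castro and F. Gamboa, Spike detection from inaccurate samplings, *Appl. Comput. Harmon. Anal.* 38 (2015) 177–195.

[2] U. Biccari, Y. Song, X. Yuan and E. Zuazua, A two-stage numerical approach for the sparse initial source identification of a diffusion-advection equation, *Inverse Probl.* 39 (2023): 095003.

[3] K. Bredies and H. Pikkarainen, Inverse problems in spaces of measures, *ESAIM Control Optim. Calc. Var.* 19 (2013) 190–218.

[4] E. Candès and C. Fernandez-Granda, Super-resolution from noisy data, *J. Fourier Anal. Appl.* 19 (2013) 1229–1254.

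[5] E. Casas and K. Kunisch, Using sparse control methods to identify sources in linear diffusion-convection equations, *Inverse Probl.* 35 (2019): 114002.

[6] E. Casas, B. Vexler and E. Zuazua, Sparse initial data identification for parabolic PDE and its finite element approximations, *Math. Control Relat. Fields* 5 (2015) 377–399.

[7] J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, *J. Differential Geom.* 17 (1982) 15–53.

[8] L. Chizat, Convergence rates of gradient methods for convex optimization in the space of measures, *Open J. Math. Optim.* 3 (2022). (Uses mollified Dirac measures as competitors, as in the proof of Theorem 5.1.)

[9] C. Clason and K. Kunisch, A duality-based approach to elliptic control problems in non-reflexive Banach spaces, *ESAIM Control Optim. Calc. Var.* 17 (2011) 243–266.

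[10] V. Duval and G. Peyré, Exact support recovery for sparse spikes deconvolution, *Found. Comput. Math.* 15 (2015) 1315–1355.

[11] E. Fernández-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case, *Adv. Differential Equations* 5 (2000) 465–514.

[12] M. Ferreira Da Costa and Y. Chi, On the stable resolution limit of total variation regularization for spike deconvolution, *IEEE Trans. Inform. Theory* 66 (2020) 7237–7252.

[13] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[14] D. Leykekhman, B. Vexler and D. Walter, Numerical analysis of sparse initial data identification for parabolic problems, *ESAIM Math. Model. Numer. Anal.* 54 (2020) 1139–1180.

[15] P. Li and S.-T. Yau, On the Schrödinger equation and the eigenvalue problem, *Comm. Math. Phys.* 88 (1983) 309–318.

[16] Y. Li, S. Osher and R. Tsai, Heat source identification based on $\ell_1$ constrained minimization, *Inverse Probl. Imaging* 8 (2014) 199–221.

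[17] A. Monge and E. Zuazua, Sparse source identification of linear diffusion-advection equations by adjoint methods, *Syst. Control Lett.* 145 (2020): 104801.

[18] C. Poon, N. Keriven and G. Peyré, The geometry of off-the-grid compressed sensing, *Found. Comput. Math.* 23 (2023) 241–327.

[19] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, *Ann. Inst. Fourier* 15 (1965) 189–257.

[20] H. Wang, H. Yan, D. Wu and Y. Bai, Two-stage numerical method for sparse source identification problem of linear diffusion-advection equations, *Pac. J. Optim.* 21 (2025) 493–518.

[21] H. Whitney, Differentiable even functions, *Duke Math. J.* 10 (1943) 159–160.

[22] H. Zou and T. Hastie, Regularization and variable selection via the elastic net, *J. R. Stat. Soc. Ser. B* 67 (2005) 301–320.
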